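# The price of a differentially private Bayes factor function for a normal mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes factor function reports evidence across a range of effect sizes, so that none has to be fixed beforehand. Without privacy constraints this costs nothing, since one sufficient statistic serves every comparison. We show that under pure $\varepsilon$-differential privacy the cost is polynomial in the sample size, and we find its exact order. Take $n$ observations from $N(\theta,I_d)$, with $d$ and $\varepsilon$ fixed, and measure a release by its expected log Bayes factor in favor of the true hypothesis. When $\theta=0$ and $n$ is large, every private release falls short of one tailored to a point alternative by at least a constant times $n^{d/(2d+3)}$, on average over any fixed ball of alternatives. Conversely, on any bounded parameter set, a single private release is within $O(n^{d/(2d+3)})$ of the tailored optimum for all pairs of priors at once. The price is thus of order $n^{1/5}$ for the $z$ test, whereas it is at most logarithmic for a contingency table of fixed size.

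**Keywords:** Bayes factor functions, differential privacy, lower bounds, weight of evidence.

## 1 Introduction

The custodian of a confidential data set can publish only a limited amount about it, and its readers may disagree about which effects matter. A test designed for one effect size need not serve a reader interested in another.

This tension appears in the private Bayesian tests of Chakraborty and Datta (2024). They partition the sample, compute a bounded Bayes factor from a test statistic in each part, and add Laplace noise to the average logarithm. Their calibration assumes an effect size chosen in advance, yet their case study reports evidence as a function of the effect size. This article asks how much evidence any private method must give up in order to report such a function. We first fix the necessary notions.

### 1.1 Bayesian hypothesis testing

Given $\theta\in\Theta$, the records $X=(X_1,\dots,X_n)$ are independent with law $P_\theta$. A hypothesis is a prior $\Pi$ on $\Theta$, and we write $\theta$ for the point mass at $\theta$. A mechanism is a Markov kernel $M$ that produces a release $Y$ from $X$. Let $m_\Pi$ be the marginal law of $Y$ under $\Pi$.

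A reader who sees only $Y$ compares $\Pi$ with $\Pi'$ through the Bayes factor $(dm_\Pi/dm_{\Pi'})(Y)$. When $\Pi$ is true, its expected logarithm, the *expected weight of evidence*, is
$$K_M(\Pi,\Pi')=\mathrm{KL}(m_\Pi\,\|\,m_{\Pi'}).$$

### 1.2 Bayes factor functions

A Bayes factor function (Johnson, Pramanik and Shudde, 2023) compares the null with a family of alternatives indexed by effect size. When the null is true, it shows how strongly each effect size is excluded. All of its values are computed from the same release. For public normal data, the sample mean maximizes $K_M$ for every pair of hypotheses.

### 1.3 Differential privacy

**Definition 1** (Dwork et al., 2006). A mechanism is *$\varepsilon$-private* if $M(E\mid x)\le e^\varepsilon M(E\mid x')$ for every event $E$ and all data sets $x,x'$ that differ in one record.

**Definition 2.** Let $K_n^*(\Pi,\Pi')$ be the supremum of $K_M(\Pi,\Pi')$ over $\varepsilon$-private mechanisms. The *loss* of $M$ and the *price* of serving all hypotheses are
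$$\Delta_M(\Pi,\Pi')=K_n^*(\Pi,\Pi')-K_M(\Pi,\Pi'),\qquad \mathcal R_n(\Theta)=\inf_{M\ \varepsilon\text{-private}}\ \sup_{\Pi,\Pi'}\Delta_M(\Pi,\Pi').$$

The benchmark has the same budget as $M$. Its only advantage is that it knows which comparison will be made.

### 1.4 Relevant literature

Private Bayes factors based on partitions were proposed by Peña and Barrientos (2024) and by Chakraborty and Datta (2024). Bernstein and Sheldon (2018) base Bayesian inference on the law of the private release, as we do.

For two simple hypotheses, the clamped likelihood ratio of Huber (1965) gives private tests with optimal sample complexity up to constants (Canonne et al., 2019). The closest result to ours is that of Jacobsen et al. (2026), which follows the work of Csillag and Mesquita (2025) on private e-values. They determine $K_n^*$ within $O(\log n)$ for a given pair of simple hypotheses, using a mechanism built for that pair. Chen, Pasupathy and Awan (2026) obtain near-optimal tests for monotone likelihood ratio families under Gaussian differential privacy.

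Whether one mechanism can serve all users is an older question. For a single count it can (Ghosh, Roughgarden and Sundararajan, 2012; Awan and Slavković, 2018), while exact universal optimality fails for more general queries (Brenner and Nissim, 2014). These results do not give the order of the loss in evidence.

### 1.5 Our contributions

There are three main results.

1. For normal data with identity covariance, every $\varepsilon$-private release loses at least order $n^{d/(2d+3)}$ against point alternatives, even when the null is fixed and true (Theorem 3.2). The proof uses a new inequality that converts information about individual records into lost evidence (Lemma 2.1).
2. On a bounded parameter set, one release attains this order for every pair of priors (Theorem 3.1). In particular, it attains the optimal rates of Jacobsen et al. for all pairs simultaneously. The two bounds match without logarithmic factors.
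3. For $\varepsilon\le2$ and small effects, every method that aggregates two-sided $z$ statistics over a partition loses order $n$ (Proposition 3.5). The loss of such methods can therefore be reduced from order $n$ to order $n^{1/5}$, and no further.

Section 2 treats general models, Section 3 treats normal means, and Section 4 discusses the scope of the results. All proofs are in the supplementary material that follows.

## 2 General framework

### 2.1 Model and benchmark

Assume that the $P_\theta$ have positive, jointly measurable densities $p_\theta$, and that $n\ge2$. Define
$$f_{\theta,\theta'}=\min\{\kappa+\varepsilon,\ \max\{\kappa,\ \log(p_\theta/p_{\theta'})\}\},\qquad S_{\theta,\theta'}(x)=\sum_{i=1}^n f_{\theta,\theta'}(x_i).$$
Here $\kappa=\kappa(\theta,\theta')$ is the smallest number in $[-\varepsilon,0]$ for which
$$\mathrm E_{\theta'}\exp f_{\theta,\theta'}(X_1)=1. \tag{2.1}$$
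It exists by the intermediate value theorem. This is the statistic of Jacobsen et al. Changing one record changes $S_{\theta,\theta'}$ by at most $\varepsilon$, and $|S_{\theta,\theta'}|\le n\varepsilon$.

For priors, put
$$S_{\theta,\Pi'}(x)=-\log\int e^{-S_{\theta,\theta'}(x)}\,\Pi'(d\theta'),\qquad U_n(\Pi,\Pi')=\int \mathrm E_\theta S_{\theta,\Pi'}(X)\,\Pi(d\theta).$$

### 2.2 Properties

Fix $\theta,\theta'$, abbreviate $f=f_{\theta,\theta'}$ and $S=S_{\theta,\theta'}(X)$, and let $X\sim P_\theta^n$. Choose a measurable function $\sigma$ with
$$0\le\sigma\le\bar\sigma:=\big(1-e^fp_{\theta'}/p_\theta\big)_+. \tag{2.2}$$
Let $W$ be the data set obtained by blanking record $i$ with probability $\sigma(X_i)$. The blanking is independent across records and independent of the randomness of $M$, which still receives all of $X$. Only records whose likelihood ratio is clamped from above can be blanked.

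**Lemma 2.1.** *If $M$ is $\varepsilon$-private and has finitely many outputs, then for every possible output $y$,*
$$\frac{m_{\theta'}(y)}{m_\theta(y)}\ \ge\ \mathrm E\left[e^{-S}\,\frac{M(y\mid X)}{\Pr(Y=y\mid W)}\ \Big|\ Y=y\right].$$

**Corollary 2.2.** *(i) Every $\varepsilon$-private $M$ satisfies $K_M(\Pi,\Pi')\le U_n(\Pi,\Pi')$ for all priors.*

*If $M$ also has finitely many outputs and $r=U_n(\theta,\theta')-K_M(\theta,\theta')$, then*

*(ii) $\mathrm E\,|S-\mathrm E[S\mid Y]|\le2r+2\log2$;*

*(iii) $I(X;Y\mid W)\le r$, where $I$ denotes conditional mutual information.*

Thus a nearly optimal release must determine the clamped statistic accurately, and it must reveal little about the blanked records. These demands are compatible for one alternative, but they conflict for a continuum of alternatives.

We also need two routine facts. The first is essentially Theorem 2.4 of Jacobsen et al. (2026).

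**Lemma 2.3.** *(i) If $g$ takes values in an interval of length $\varepsilon$ and $\mathrm E_{\theta'}e^{g(X_1)}\le1$ for $\Pi'$-almost every $\theta'$, then*
$$K_n^*(\theta,\Pi')\ge(n-1)\mathrm E_\theta g(X_1)-\log n.$$

*(ii) Every $\varepsilon$-private mechanism satisfies $m_\theta\le\{1+(e^\varepsilon-1)\mathrm{TV}(P_\theta,P_{\theta'})\}^n\,m_{\theta'}$.*

Taking $g=f_{\theta,\theta'}$ recovers the known benchmark
$$U_n(\theta,\theta')-\log n-\varepsilon\le K_n^*(\theta,\theta')\le U_n(\theta,\theta'). \tag{2.3}$$

### 2.3 One release for all hypotheses

A *codebook* is a countable family of bounded functions $z=(z_{\theta,\theta'})$ on $\Theta^2$, with lengths $L(z)$ satisfying $\sum_ze^{-L(z)}\le1$. Set
$$D_z(x)=\sup_{\theta,\theta'}|S_{\theta,\theta'}(x)-z_{\theta,\theta'}|,\qquad \Lambda(x)=\inf_z\{L(z)+D_z(x)\}.$$
We assume that each $D_z$ is measurable, which holds in both applications below. The trade-off in $\Lambda$ is in the spirit of the index of resolvability of Barron and Cover (1991).

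The mechanism reports either a codeword with an error estimate $k\in\{0,1,2,\dots\}$, or a failure symbol $\perp$. Put $b=1+8\log^+(n/\varepsilon)$ and
$$J_x(z,k)=2L(z)+\frac k8+\frac{(D_z(x)-k)_+}4,\qquad M_0(z,k\mid x)\propto e^{-J_x(z,k)}.$$
Define
$$M(z,k\mid x)=\Big(1-\frac1n\Big)\min\Big\{M_0(z,k\mid x),\ e^{k+b-D_z(x)}\Big\}, \tag{2.4}$$
and assign the remaining probability to $\perp$.

Here $M_0$ is an exponential mechanism (McSherry and Talwar, 2007) over approximate answers, as in Blum, Ligett and Roth (2013). Its probabilities decay too slowly in $D_z$ for our purpose. The minimum in (2.4) steepens the decay to the full rate that privacy allows, without dividing the budget.

**Theorem 2.4.** *The mechanism (2.4) is $\varepsilon$-private, and for all priors $\Pi,\Pi'$ on $\Theta$,*
$$\Delta_M(\Pi,\Pi')\le U_n(\Pi,\Pi')-K_M(\Pi,\Pi')\le66\sup_{\theta\in\Theta}\mathrm E_\theta\Lambda(X)+b+102+\varepsilon(1+\varepsilon).$$

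For a contingency table with $s$ cells, take one exact codeword for each table of counts. Then $\Lambda\le s\log(n+1)$, so $\mathcal R_n(\Theta)=O(s\log n)$ for fixed $\varepsilon$.

## 3 Differentially private Bayes factor functions for normal means

From now on $P_\theta=N(\theta,I_d)$. This is the model of the $z$ test when $d=1$, and of the normal-theory $\chi^2$ test in general. We fix $d$ and $\varepsilon>0$ and write
$$N=n^{d/(2d+3)}.$$
Constants $c,C>0$ may change from line to line. They may depend on $d$, $\varepsilon$ and the other fixed quantities in a statement, but not on $n$ or the mechanism. The meaning of "large $n$" is also independent of the mechanism.

### 3.1 Matching bounds

**Theorem 3.1 (Upper bound).** *Let $\Theta\subset\mathbb R^d$ be a bounded Borel set. For every $n\ge2$ there is an $\varepsilon$-private mechanism with $\Delta_M(\Pi,\Pi')\le CN$ for all priors $\Pi,\Pi'$ on $\Theta$.*

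**Theorem 3.2 (Lower bound).** *Let $A\subset\mathbb R^d$ be a ball of positive radius. For large $n$, every $\varepsilon$-private mechanism satisfies*
$$\int_A\Delta_M(0,\theta)\,d\theta\ \ge\ cN.$$

After a translation of the parameter, the two theorems give the order of the price.

**Corollary 3.3.** *If $\Theta\subset\mathbb R^d$ is a bounded Borel set with nonempty interior, then $cN\le\mathcal R_n(\Theta)\le CN$ for large $n$.*

The following outline explains the exponent when $d=1$. The function $f_{0,\theta}$ has a corner whose position moves with $\theta$. Suppose that a release loses at most $r$ at every effect size. By Corollary 2.2(ii), it determines each $S_{0,\theta}$ to accuracy about $r$. Second differences in the corner position then give smoothed counts in windows of width $h$ to accuracy $r/h$.

These counts fluctuate by $\sqrt{nh}$. If $r$ is much smaller than $\sqrt{nh^3}$, the release therefore carries a constant amount of information about each of roughly $1/h$ windows. Those windows lie in the clamped region of another alternative, so Corollary 2.2(iii) gives $r\gtrsim1/h$. The two bounds meet at $h=n^{-1/5}$.

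### 3.2 Composite alternatives

The lower bound persists when the alternative is specified by a smallest effect of interest.

**Corollary 3.4.** *Let $d=1$ and $0<\delta_1<\delta_2$. Fix a prior density that is continuous and positive on $(0,\infty)$, such as a normal-moment density, and let $\Pi_\delta$ be this prior conditioned on $\theta\ge\delta$. For large $n$, every $\varepsilon$-private mechanism satisfies*
$$\sup_{\delta_1\le\delta\le\delta_2}\Delta_M(0,\Pi_\delta)\ge cn^{1/5}.$$

### 3.3 Comparison with subsample and aggregate

Let $d=1$. Call $M$ a *two-sided aggregation* if it partitions the records independently of their values, computes the absolute $z$ statistic in each part, and applies a mechanism that is $\varepsilon$-private with respect to changing one of these statistics. The private $z$ test of Chakraborty and Datta has this form for every choice of its hyperparameters. Let $\varphi$ be the standard normal density.

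**Proposition 3.5.** *Every two-sided aggregation satisfies $K_M(0,\theta)\le\varphi(1)\,\varepsilon n\theta^2$. If $\varepsilon\le2$ and $\theta\ne0$ is fixed and sufficiently small, then $\Delta_M(0,\theta)\ge cn$ for large $n$.*

## 4 Discussion

For a normal mean in a bounded set, the optimal first-order rate of private evidence does not require an effect size to be chosen in advance. Leaving it open does cost a factor $\exp\{\Theta(n^{d/(2d+3)})\}$ in the geometric mean of the Bayes factor, in the worst comparison. Like Schwarz's correction, this is a lower-order term, but it is polynomial even in a one-parameter exponential family.

The results concern pure privacy, fixed $\varepsilon$ and $d$, and known covariance. The constants are not optimized, and we give no efficient algorithm for sampling from (2.4). The lower bound concerns alternatives separated from the null. It makes no claim about untruncated moment priors, for which evidence for a true null grows only logarithmically even without privacy. The dependence on a vanishing budget and the analogous problem for the $t$ test are not treated here.

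## Supplementary material

We use three standard properties of relative entropy. It is jointly convex. It is the supremum of its values on finite partitions. It satisfies the Donsker–Varadhan inequality
$$\mathrm{KL}(\mu\,\|\,\nu)\ge\int\Psi\,d\mu-\log\int e^\Psi d\nu$$
for $\mu$-integrable $\Psi$.

### A Proofs of the results in Section 2

**Proof of Lemma 2.1.** We start from a coupling of the kind used by Canonne et al. (2019) and Jacobsen et al. (2026), and keep track of what it forgets.

Write $q=p_\theta$ and $p=p_{\theta'}$. By (2.1),
$$\tau:=\int(q-pe^f)_+=\int(pe^f-q)_+.$$
We have $f=\kappa+\varepsilon$ where the first integrand is positive, and $f=\kappa$ where the second is positive.

Take independent uniform variables $V_i$ on $(0,1)$ and set
$$T=\{i:V_i\le\bar\sigma(X_i)\},\qquad T_0=\{i:V_i\le\sigma(X_i)\}\subseteq T.$$
Then $W=(T_0,(X_i)_{i\notin T_0})$. Form $X'$ by replacing the records in $T$ with fresh draws from the density $(pe^f-q)_+/\tau$. If $\tau=0$, then $T$ is almost surely empty and no draws are needed.

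For bounded $\phi$,
$$\mathrm E\big[e^{-f(X_i)+\varepsilon1\{i\in T\}}\phi(X_i')\big]=\int\min(p,qe^{-f})\,\phi+e^{-\kappa}\int(pe^f-q)_+\,\phi=\int p\,\phi.$$
Independence across records gives
$$m_{\theta'}(y)=\mathrm E\big[e^{-S+\varepsilon|T|}M(y\mid X')\big]. \tag{A.1}$$

Since $f=\kappa+\varepsilon$ on blanked records, $S$ is a function of $W$. Moreover, $X$ and $(T,X')$ are independent given $W$. Indeed, for $i\notin T_0$ the value $X_i$ is known, while for $i\in T_0$ we have $i\in T$ and $X_i'$ is a fresh draw. Hence $\Pr(Y=y\mid W,T,X')=\Pr(Y=y\mid W)$, which is positive by privacy. Equation (A.1) becomes
$$m_{\theta'}(y)=\mathrm E\left[1\{Y=y\}\,e^{-S}\,\frac{e^{\varepsilon|T|}M(y\mid X')}{\Pr(Y=y\mid W)}\right].$$
Privacy gives $e^{\varepsilon|T|}M(y\mid X')\ge M(y\mid X)$. Divide by $m_\theta(y)$. ∎

**Proof of Corollary 2.2.** For a mechanism with finitely many outputs, the choice $\sigma=0$ gives
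$$m_{\theta'}(Y)/m_\theta(Y)\ge\mathrm E[e^{-S}\mid Y]. \tag{A.2}$$
Integrate over $\Pi'$ and apply Jensen's inequality to obtain $K_M(\theta,\Pi')\le\mathrm E_\theta S_{\theta,\Pi'}$. The supremum over finite partitions extends this to all mechanisms. Convexity in the first argument then gives (i).

For (ii), let $G=S-\mathrm E[S\mid Y]$. By (A.2), $r\ge\mathrm E\log\mathrm E[e^{-G}\mid Y]$. Since $\mathrm E[e^{-G}\mid Y]\ge1$,
$$\tfrac12\mathrm E[|G|\mid Y]=\mathrm E[(-G)_+\mid Y]\le\log\big(1+\mathrm E[e^{-G}\mid Y]\big)\le\log2+\log\mathrm E[e^{-G}\mid Y].$$
Take expectations.

For (iii), take logarithms in Lemma 2.1 and apply Jensen's inequality. This gives $-K_M(\theta,\theta')\ge-\mathrm ES+I(X;Y\mid W)$. ∎

**Proof of Lemma 2.3.** For (i), release $Y=\sum_ig(X_i)+\eta$, where $\eta$ is standard Laplace. This is $\varepsilon$-private. With $s=1-1/n$, we have $\mathrm E_{\theta'}e^{sg}\le1$ and $\mathrm Ee^{s\eta}=(1-s^2)^{-1}\le n$. Apply Donsker–Varadhan with $\Psi=sY$.

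For (ii), if $\phi\ge0$ and $\sup\phi\le e^\varepsilon\inf\phi$, then
$$\mathrm E_\theta\phi-\mathrm E_{\theta'}\phi\le(e^\varepsilon-1)\,\mathrm{TV}(P_\theta,P_{\theta'})\,\mathrm E_{\theta'}\phi.$$
Apply this to $M(E\mid x)$, one coordinate at a time. ∎

**Proof of Theorem 2.4.**

*Privacy.* One record changes $D_z$ by at most $\varepsilon$. It therefore changes $M_0(z,k\mid x)$ by a factor of at most $e^{\varepsilon/2}$, and the minimum in (2.4) by a factor of at most $e^\varepsilon$.

It remains to check the output $\perp$. The minimum differs from $M_0$ only if $k<D_z(x)-b$. For any $D\ge0$,
$$\sum_{0\le k<D-b}e^{-k/8-(D-k)/4}\le\frac{e^{-(D+b)/8}}{1-e^{-1/8}},\qquad \sum_{k\ge D}e^{-k/8}\ge\frac{e^{-(D+1)/8}}{1-e^{-1/8}}.$$
Such pairs thus have $M_0$-probability at most $e^{-(b-1)/8}\le\varepsilon/n$. Consequently, for every $x$,
$$1/n\le M(\perp\mid x)\le(1+\varepsilon)/n. \tag{A.3}$$
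Since $1+\varepsilon\le e^\varepsilon$, the mechanism is private.

*Accuracy.* Put $\lambda(z,k)=L(z)+k/16$ and $\lambda(\perp)=0$. We have $\sum_{z,k}e^{-\lambda}\le17$. Hence the Shannon entropy $H$ of a law on pairs is at most $\mathrm E\lambda+\log17$. If $\perp$ is allowed, it is at most $\mathrm E\lambda+3$.

For fixed $x$, the expectation $\mathrm E_{M_0}\lambda$ is finite because $J_x\ge2\lambda$. Also,
$$\mathrm E_{M_0}J_x=H(M_0)-\log\sum e^{-J_x}\le\mathrm E_{M_0}\lambda+\log17+\inf J_x.$$
Choosing $k=\lceil D_z(x)\rceil$ shows that $\inf J_x\le2\Lambda(x)+1/8$. Thus $\mathrm E_{M_0}(J_x-\lambda)\le2\Lambda(x)+3$. Since $\lambda+k+D_z\le33(J_x-\lambda)$, and $M\le M_0$ on pairs,
$$\mathrm E\big[(\lambda+k+D_z(x))\,1\{Y\ne\perp\}\mid X=x\big]\le66\Lambda(x)+99. \tag{A.4}$$

*Evidence.* For all $x,\theta,\theta'$, definition (2.4) gives
$$M(z,k\mid x)\le\exp\{k+b+S_{\theta,\theta'}(x)-z_{\theta,\theta'}\}.$$
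Integrating under $P_{\theta'}^n$ and using (2.1), we obtain $m_{\theta'}(z,k)\le\exp\{k+b-z_{\theta,\theta'}\}$.

Now draw $\theta\sim\Pi$, $X\sim P_\theta^n$ and $Y\sim M(\cdot\mid X)$. For every $\theta'$ we have $z_{\theta,\theta'}\ge S_{\theta,\theta'}(X)-D_z(X)$. On the event $Y=(z,k)$ it follows that
$$-\log m_{\Pi'}(Y)\ge S_{\theta,\Pi'}(X)-k-b-D_z(X).$$
On $Y=\perp$, use $-\log m_{\Pi'}(Y)\ge0\ge S_{\theta,\Pi'}(X)-n\varepsilon$.

Finally,
$$K_M(\Pi,\Pi')=\mathrm E[-\log m_{\Pi'}(Y)]-H(Y),\qquad H(Y)\le\mathrm E\lambda(Y)+3.$$
Together with (A.3) and (A.4), this proves the second inequality of the theorem. The first is Corollary 2.2(i). ∎

### B Proofs of the results in Section 3

**Proof of Theorem 3.1.** By Theorem 2.4, it suffices to construct a codebook with $\sup_\theta\mathrm E_\theta\Lambda\le CN$. Each $D_z$ is measurable because it is a supremum of continuous functions. We use multiscale quantization, in the tradition of Birman and Solomjak (1967).

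*Step 1: reduction to one process.* Write $\tilde x=(x,1)$ and $\Sigma=\{v\in\mathbb R^{d+1}:\|v\|_\infty=1\}$, and set
$$F(v)=\sum_i(v^\top\tilde X_i)_+,\qquad v\in\Sigma.$$
The function $\ell=\log(p_\theta/p_{\theta'})$ is affine, with coefficients bounded on $\Theta^2$, and
$$f_{\theta,\theta'}=\kappa+(\ell-\kappa)_+-(\ell-\kappa-\varepsilon)_+.$$
By homogeneity, $S_{\theta,\theta'}=n\kappa+\alpha_1F(v_1)-\alpha_2F(v_2)$, where $\alpha_j\in[0,C]$ and $v_j\in\Sigma$ depend only on $(\theta,\theta')$. A uniform approximation of $F$ therefore gives a codeword with at most $C$ times the error.

Let $\theta$ be the true parameter, $\mu_\theta(v)=\mathrm E_\theta(v^\top\tilde X_1)_+$ and $G=F-n\mu_\theta$. Rounding $\theta$ to $n^{-1}\mathbb Z^d$ describes $n\mu_\theta$ with error at most $d$ and length at most $C\log n$. Our choice of codeword may depend on $\theta$, since $\Lambda$ is an infimum. The codebook itself will not. It remains to encode $G$ on each of the $2(d+1)$ faces of $\Sigma$.

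*Step 2: coefficients.* Identify a face with $[-1,1]^d$. Let $I_j$ be multilinear interpolation on the grid of spacing $2^{-j}$, with $I_{-1}=0$, and let $j_1=\lfloor\log_2n\rfloor$. Then
$$I_{j_1}G=\sum_{j=0}^{j_1}I_j(G-I_{j-1}G),\qquad \mathrm E\|G-I_{j_1}G\|_\infty\le2^{1-j_1}n\,\mathrm E\|\tilde X_1\|_1\le C.$$
Level $j$ has at most $C2^{jd}$ coefficients $G_{j,v}=(G-I_{j-1}G)(v)$, one for each grid point.

Each coefficient is a centered sum of $n$ independent copies of a variable $\xi$, the interpolation error of $v\mapsto(v^\top\tilde X_1)_+$. Interpolation reproduces affine functions, so with $h=2^{1-j}$,
$$|\xi|\le h\|\tilde X_1\|_1\,1\{|v^\top\tilde X_1|\le h\|\tilde X_1\|_1\}.$$

The map $x\mapsto\tilde x/\|\tilde x\|_2$ takes $\mathbb R^d$ onto a hemisphere, with surface element $\|\tilde x\|_2^{-(d+1)}dx$. For fixed $p$, the image of the measure $\|\tilde x\|_1^p\,p_\theta(x)\,dx$ therefore has a density that is bounded uniformly over $\Theta$. The event in the last display maps into a band of area at most $Ch$. Hence $\mathrm E|\xi|^p\le C_ph^{p+1}$.

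Rosenthal's (1970) inequality states that independent, identically distributed centered variables satisfy, for $p\ge2$,
$$\Big\|\sum_{i\le n}\zeta_i\Big\|_p\le C_p\big\{(n\mathrm E\zeta_1^2)^{1/2}+(n\mathrm E|\zeta_1|^p)^{1/p}\big\}.$$
Since $nh\ge1$, it gives
$$\|G_{j,v}\|_{d+1}\le C\sqrt n\,2^{-3j/2}. \tag{B.1}$$

*Step 3: quantization.* Define the real number $j_0$ by $2^{j_0}=n^{1/(2d+3)}$, so that $2^{j_0d}=\sqrt n\,2^{-3j_0/2}=N$. Put $\beta_j=N2^{-|j-j_0|/2}$, and round $G_{j,v}/\beta_j$ toward zero to an integer $q_{j,v}$. Interpolation does not increase the supremum norm, so the total rounding error is at most $\sum_j\beta_j\le CN$.

Let $\omega_j=\frac18\min\{1,2^{-(d+1)(j-j_0)}\}$. At level $j$, give the integer $0$ weight $1-4\omega_j$ and each $q\ne0$ weight $\omega_j/q^2$. These weights sum to at most one. The corresponding length of $q$ is at most
$$8\omega_j+1\{q\ne0\}\log(1/\omega_j)+2\log^+|q|.$$

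For $j\le j_0$, (B.1) gives $\mathrm E|q_{j,v}|\le C2^{2(j_0-j)}$. By Jensen's inequality, the expected length is at most $C(1+j_0-j)$.

For $j>j_0$, (B.1) gives $\mathrm E|q_{j,v}|^{d+1}\le C2^{-(d+1)(j-j_0)}$. Both $1\{q\ne0\}$ and $\log^+|q|$ are at most $|q|^{d+1}$. The expected length is thus at most $C(1+j-j_0)2^{-(d+1)(j-j_0)}$.

Summing over all coefficients bounds the expected total length by
$$CN\sum_j(1+|j-j_0|)\,2^{-|j-j_0|}\le CN.$$
Together with Step 1, this gives $\mathrm E_\theta\Lambda\le CN$ uniformly on $\Theta$. ∎

**Proof of Theorem 3.2.** The integrand is nonnegative, so we may shrink $A$ to a closed ball that excludes the origin. All data below are drawn from $P_0$.

*Step 1: finitely many outputs.* By Lemma 2.3(ii), the function $\theta\mapsto K_M(0,\theta)$ is finite and $Cn$-Lipschitz for every private $M$. So is $K_n^*(0,\theta)$. Choose a finite partition of the outputs that recovers $K_M(0,\theta)$ within $1$ on a finite $1/n$-net of $A$. Coarsening to this partition loses at most $C$ everywhere on $A$.

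We may therefore assume that $M$ has finitely many outputs. Put
$$r(\theta)=U_n(0,\theta)-K_M(0,\theta)\ge0,\qquad \bar r=\int_Ar(\theta)\,d\theta.$$
By (2.3), it suffices to prove $\bar r+1\ge cN$.

*Step 2: the corner moves.* Write $\theta=tu$ with $t>0$ and $\|u\|_2=1$. For a number $a=a(t)$,
$$f_{0,\theta}(x)=\kappa+\varepsilon-\min\{\varepsilon,\ t(u^\top x-a)_+\},\qquad \bar\sigma(x)=\big(1-e^{t(u^\top x-a)}\big)_+. \tag{B.2}$$
With $\zeta$ standard normal, condition (2.1) reads
$$\mathrm E\big(1-e^{t(\zeta-a)}\big)_+-\mathrm E\big(e^{t(\zeta-a)-\varepsilon}-1\big)_+=0.$$
The left side has a closed form in exponentials and the normal distribution function, so it is real analytic on $(0,\infty)\times\mathbb R$. Its derivative in $a$ is positive, so $a(t)$ is smooth. For fixed $a$, it tends to $-\infty$ as $t\to\infty$ and hence cannot vanish on an interval of $t$. Thus $a(t)$ is constant on no interval.

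Choose $t_0u_0$ in the interior of $A$ with $a'(t_0)\ne0$. Near this point, $(u,a)$ are smooth coordinates for $\theta$. Put $a_0=a(t_0)$ and $x_0=a_0u_0$. Fix $w>0$ and a closed spherical cap $\mathcal U$ about $u_0$, small enough that:

- $\mathcal U\times[a_0-8w,a_0+8w]$ lies in this coordinate neighborhood inside $A$;
- $|u^\top x_0-a_0|\le w$ for $u\in\mathcal U$;
- $7w\|\theta\|_2\le\varepsilon$ for $\theta\in A$.

When $d=1$, the cap is $\{u_0\}$ and the sphere carries counting measure. Let $B$ be the ball of radius $4w$ about $x_0$, and let $\rho$ be the uniform law on $B$. For $x\in B$ and $u\in\mathcal U$ we have $|u^\top x-a_0|\le5w$.

*Step 3: the release carries little information.* For $u\in\mathcal U$ and $a\in[a_0+6w,a_0+8w]$, formula (B.2) gives $\bar\sigma\ge c$ on $B$. For a small constant $\alpha>0$, the single function
$$\sigma=\frac{\alpha1_B}{\mathrm{vol}(B)\,p_0}$$
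therefore satisfies (2.2) for all these alternatives. Let $W$ be the resulting blanked data and $T_0$ the set of blanked indices. Each record is blanked with probability $\alpha$. Given $W$, the blanked records are independent with law $\rho$.

These alternatives occupy a fixed positive volume in $A$. Averaging Corollary 2.2(iii) over them gives
$$I(X;Y\mid W)\le C\bar r. \tag{B.3}$$

*Step 4: the release estimates local counts.* A hat will denote conditional expectation given $(Y,W)$. Define
$$R_{u,a}=\sum_{i\in T_0}(u^\top X_i-a)_+.$$
If $u\in\mathcal U$ and $|a-a_0|\le2w$, then $t(u^\top x-a)\le\varepsilon$ on $B$. By (B.2), $S_{0,\theta}+tR_{u,a}$ is then a function of $W$.

The $L^1$ error of a conditional expectation is at most twice that of any other estimator based on the same variables. Corollary 2.2(ii) thus yields
$$\mathrm E|R_{u,a}-\hat R_{u,a}|\le C\{r(\theta(u,a))+1\}. \tag{B.4}$$

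Set $h=n^{-1/(2d+3)}$, and take $n$ so large that $(d+1)h\le w$. Define
$$\psi(y)=\sum_{j=0}^{d+1}(-1)^j\binom{d+1}j(y-j)_+,\qquad g_{u,a}(x)=\psi\Big(\frac{u^\top x-a}h\Big),$$
$$Z_{u,a}=\sum_{i\in T_0}\{g_{u,a}(X_i)-\rho(g_{u,a})\}.$$
The function $\psi$ is bounded, nonzero and supported on $[0,d+1]$.

Let $\nu$ be the uniform law on $\mathcal U\times[a_0-w,a_0+w]$. Up to a function of $W$, the variable $Z_{u,a}$ is a linear combination of the $R_{u,a+jh}$ with coefficients of size at most $C/h$. The coordinate change has bounded Jacobian in both directions, so (B.4) gives
$$\int\mathrm E|Z_{u,a}-\hat Z_{u,a}|\,d\nu\le C(\bar r+1)/h.$$

For $(u,a)$ in the support of $\nu$, the function $g_{u,a}$ vanishes unless $|u^\top(x-x_0)|\le3w$. In this range the density of $u^\top x$ under $\rho$ is bounded above and below. Hence $ch\le\rho(g_{u,a}^2)\le Ch$ and $|\rho(g_{u,a})|\le Ch$.

For large $n$, it follows that $Z_{u,a}$ is a sum of $n$ independent bounded centered variables, each with variance of order $h$. Since $nh\ge1$, its fourth moment is at most $C(nh)^2$. Hölder's inequality gives
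$$\mathrm E|Z_{u,a}|\ge(\mathrm EZ_{u,a}^2)^{3/2}(\mathrm EZ_{u,a}^4)^{-1/2}\ge c\sqrt{nh}.$$

Now define the function
$$\Gamma(x)=\int\operatorname{sign}(\hat Z_{u,a})\,g_{u,a}(x)\,d\nu,$$
which is determined by $(Y,W)$. The preceding bounds show that
$$\mathrm E\sum_{i\in T_0}\{\Gamma(X_i)-\rho(\Gamma)\}=\int\mathrm E|\hat Z_{u,a}|\,d\nu\ \ge\ c\sqrt{nh}-C(\bar r+1)/h. \tag{B.5}$$

*Step 5: $\Gamma$ is small for every choice of signs.* Integrating over $a$ gives $\|\Gamma\|_\infty\le Ch$. We claim also that
$$\rho(\Gamma^2)\le Ch^{d+1}. \tag{B.6}$$
The argument is the Fourier calculation behind the ridgelet Parseval identity (Candès, 1999). Write $\mathcal F$ for the Fourier transform. We have $|\mathcal F\psi(\omega)|=|1-e^{-i\omega}|^{d+1}/\omega^2$, and so $|\mathcal F\psi(\omega)|^2\le C|\omega|^{d-1}$.

Let $\phi\in L^2(\mathbb R^d)$ be supported in $B$. The Fourier transform of $a\mapsto\langle g_{u,a},\phi\rangle$ has modulus $h|\mathcal F\psi(h\omega)|\,|\mathcal F\phi(\omega u)|$. Cauchy–Schwarz, Plancherel's theorem and polar coordinates give
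$$\langle\Gamma,\phi\rangle^2\le\int\langle g_{u,a},\phi\rangle^2d\nu\le Ch^{d+1}\int_{\mathbb S^{d-1}}\int_{\mathbb R}|\mathcal F\phi(\omega u)|^2|\omega|^{d-1}\,d\omega\,du\le Ch^{d+1}\|\phi\|_2^2.$$
Taking $\phi=\Gamma1_B$ proves (B.6).

*Step 6: the estimates require information.* We bound a selected sum by mutual information, as in Russo and Zou (2016). For $\gamma\in(0,1]$, let
$$\Psi=\gamma h\sum_{i\in T_0}\{\Gamma(X_i)-\rho(\Gamma)\}.$$
Hold $(Y,W)$ fixed and draw the blanked records independently from $\rho$. For large $n$, each summand of $\Psi$ has absolute value at most one. The inequality $e^y\le1+y+y^2$ for $|y|\le1$, together with (B.6), bounds the logarithm of the expectation of $e^\Psi$ by $C\gamma^2nh^{d+3}$.

Apply Donsker–Varadhan to the law of $X$ given $(Y,W)$ and the law of $X$ given $W$, and then average. Since $h\sqrt{nh}=nh^{d+3}=N$, inequalities (B.3) and (B.5) give
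$$C\bar r\ \ge\ I(X;Y\mid W)\ \ge\ c\gamma N-C\gamma(\bar r+1)-C\gamma^2N.$$
A sufficiently small constant $\gamma$ yields $\bar r+1\ge cN$. ∎

**Proof of Corollary 3.4.** The function $f_{0,\delta}$ is nonincreasing, so $\mathrm E_\theta e^{f_{0,\delta}}\le1$ for $\theta\ge\delta$. Lemma 2.3(i) and (2.3) give
$$K_n^*(0,\Pi_\delta)\ge K_n^*(0,\delta)-\log n-\varepsilon.$$
By Lemma 2.3(ii), $m_\theta\ge c\,m_\delta$ for $\theta\in[\delta,\delta+1/n]$. This interval has $\Pi_\delta$-probability at least $c/n$, so
$$K_M(0,\Pi_\delta)\le K_M(0,\delta)+\log n+C.$$
Therefore $\Delta_M(0,\Pi_\delta)\ge\Delta_M(0,\delta)-2\log n-C$. Apply Theorem 3.2 with $A=[\delta_1,\delta_2]$. ∎

**Proof of Proposition 3.5.** Let $\zeta$ be standard normal. The likelihood ratio of $|\zeta+\mu|$ to $|\zeta|$ is monotone. Their total variation distance is therefore $\sup_y\{H_y(0)-H_y(\mu)\}$, where $H_y(\mu)=\Pr(|\zeta+\mu|\le y)$. We have $H_y'(0)=0$ and
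$$H_y''(\mu)=\varphi'(y-\mu)+\varphi'(y+\mu)\ge-2\varphi(1),$$
so this distance is at most $\varphi(1)\mu^2$.

A part of size $n_i$ has $\mu=\sqrt{n_i}\,\theta$. Couple its statistic maximally under the two hypotheses, independently across parts. The expected number of statistics that differ is at most $\varphi(1)n\theta^2$. Inputs that differ in $k$ statistics give output laws with relative entropy at most $k\varepsilon$. Joint convexity proves the first claim.

For the second claim, let $g_0(x)$ be $-\theta x$ clamped to $[-\varepsilon/2,\varepsilon/2]$. Then $\mathrm E_0g_0=0$ and, as $\theta\to0$,
$$\mathrm E_\theta e^{g_0}\le e^{-\theta^2/2}+P_\theta(\theta X_1>\varepsilon/2)=1-\theta^2/2+o(\theta^2).$$
Lemma 2.3(i), applied to $g=g_0-\log\mathrm E_\theta e^{g_0}$, gives
$$K_n^*(0,\theta)\ge(n-1)\{\theta^2/2-o(\theta^2)\}-\log n.$$
The claim follows because $2\varphi(1)<0.49$. ∎

## References

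Awan, J. and Slavković, A. (2018). Differentially private uniformly most powerful tests for binomial data. *NeurIPS*.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37.

Bernstein, G. and Sheldon, D. (2018). Differentially private Bayesian inference for exponential families. arXiv:1809.02188.

Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik* 73.

Blum, A., Ligett, K. and Roth, A. (2013). A learning theory approach to noninteractive database privacy. *Journal of the ACM* 60.

Brenner, H. and Nissim, K. (2014). Impossibility of differentially private universally optimal mechanisms. *SIAM Journal on Computing* 43.

Candès, E. J. (1999). Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis* 6.

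Canonne, C. L., Kamath, G., McMillan, A., Smith, A. and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. *STOC*.

Chakraborty, A. and Datta, S. (2024). Differentially private Bayesian tests. arXiv:2401.15502.

Chen, Y.-W., Pasupathy, R. and Awan, J. (2026). Near-optimal private tests for simple and MLR hypotheses. arXiv:2601.21959.

Csillag, D. and Mesquita, D. (2025). Differentially private e-values. arXiv:2510.18654.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

Ghosh, A., Roughgarden, T. and Sundararajan, M. (2012). Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing* 41.

Huber, P. J. (1965). A robust version of the probability ratio test. *Annals of Mathematical Statistics* 36.

Jacobsen, B., Gonzalez, T., Brown, G., Fawaz, K. and Ramdas, A. (2026). Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952.

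Johnson, V. E., Pramanik, S. and Shudde, R. (2023). Bayes factor functions for reporting outcomes of hypothesis tests. *Proceedings of the National Academy of Sciences* 120.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Peña, V. and Barrientos, A. F. (2024). Differentially private methods for managing model uncertainty in linear regression models. arXiv:2109.03949.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics* 8.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
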